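# Planted graph partitioning into many equal sets: a quadratic program without spurious local maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic programming formulation of multiset graph partitioning due to Hager and Krylyuk is analyzed for $k$ sets of equal size $s=n/k$, with a negative diagonal in place of theirs. Deterministic conditions, with constants independent of $k$, are given under which every local maximizer is the optimal partition. For the planted partition model with edge probabilities $p>q$ and a suitable diagonal, the conditions hold with high probability when $s(\sqrt p-\sqrt q)^2\ge\max\{(1+\delta)\log(nk),\,C_\delta k\}$. This allows $k$ to be of order $\sqrt n$. When $p=O(q)$, the second term is the Kesten–Stigum bound up to a constant factor. Under the same conditions, an ascent algorithm finds the optimal partition from every feasible starting point in polynomially many steps.

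**Key words:** Graph partitioning, min-cut, quadratic programming, local maximizers, planted partition

**AMS(MOS) subject classifications:** 90C35, 90C20, 90C26, 05C80

## 1. Introduction

Let $A_0$ be the symmetric weight matrix, with zero diagonal, of a graph on $n=ks$ vertices, where $k,s\ge2$. We wish to divide the vertices into $k$ sets of size $s$ so that the total weight of the cut edges is least. Given a diagonal matrix $D$, put $A=A_0+D$ and consider the following problem in an $n$ by $k$ matrix $X$:

$$
\text{maximize } f(X)=\operatorname{trace}X^{\top}AX\quad\text{subject to } X\mathbf 1=\mathbf 1,\quad X^{\top}\mathbf 1=s\mathbf 1,\quad X\ge0. \tag{1}
$$

The feasible 0/1 matrices encode the partitions, and on them $f$ is a constant minus twice the cut. Hager and Krylyuk [10, 11] show, for arbitrary set sizes, that (1) has a 0/1 solution whenever

$$
d_{ii}+d_{jj}\ge2a_{ij}\quad\text{for all } i,j. \tag{2}
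$$

They also characterize the local solutions (see [9] for general polyhedra). A local method is guaranteed to solve the partitioning problem only if these local solutions are global. Under (2), this can fail badly even for a graph with $k$ dense components, as we show at the end of Section 3.

In this paper we take $D=-tI$ with $t>0$. We prove that if the weights are close to a pattern of $k$ equal clusters, and each vertex prefers its own cluster by a sufficient margin, then for $t$ in a suitable interval the optimal partition is the only local maximizer of (1), up to the order of the sets (Theorem 2.1).

The main application is to the planted partition model. Here two vertices are joined, independently, with probability $p$ if they lie in the same hidden set and with probability $q<p$ otherwise. For fixed $\delta>0$, the hypotheses hold with high probability when

$$
s(\sqrt p-\sqrt q)^2\ \ge\ \max\{(1+\delta)\log(nk),\ C_\delta k\}. \tag{3}
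$$

For fixed $p$ and $q$, this covers every $k$ up to a constant multiple of $\sqrt n$.

Both terms in (3) correspond to known barriers. For $k=o(\log n)$, with $p$ and $q$ proportional to $(\log s)/s$, the first term is the threshold below which no method recovers the partition [1, 2, 3]. For $p=O(q)$, the second term is within a constant factor of the Kesten–Stigum bound $s^2(p-q)^2=sp+(n-s)q$. Below that bound, polynomial-time recovery is conjectured to be impossible for $k=o(\sqrt n)$; see [8].

The difficulty lies in the uniformity in $k$. A norm estimate places a stationary point within squared distance $\varepsilon^2n$ of a matrix that is constant on the clusters, where $\varepsilon$ is the relative noise level. For large $k$, this error exceeds the size of many whole clusters. We instead regard the support of $X$ as an electrical network. The second-order condition forces this network to be nearly a forest, and such a network can pick up very little of the noise.

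The effect of the diagonal on the number of local solutions is examined numerically in [10]. For two planted sets, relaxations over products of spheres are known to have no spurious local optima [5], down to the exact recovery threshold [15, 16]. For fixed $k$, the projected power method on the feasible set of (1) reaches that threshold from a sufficiently accurate starting point [18]. For balanced $k$-means, the landscape of the expected objective is studied in [14]. A diagonal shift appears as a trace penalty in semidefinite clustering [6] and as a regularizer in balanced clustering [13]. For growing $k$, convex relaxations recover the partition when $s^2(p-q)^2\ge C(sp\log n+nq)$ [7]. This agrees with (3) up to constants when $p=O(q)$, and is less restrictive when $q\ll p$ and $k\gg\log n$. We know of no published result that excludes spurious local optima for polynomially many sets at this signal strength.

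## 2. Local maximizers

We begin with some terminology. The dot product of matrices is written "$\cdot$", the associated Euclidean norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\|\cdot\|_1$ is the sum of the absolute values of the entries.

Fix a partition into *clusters* $S_1,\dots,S_k$ of size $s$. Let $Z$ be its 0/1 matrix, and let $\Pi=ZZ^{\top}/s$ be the projection that averages over each cluster. Given scalars $\theta>0$ and $q$, define $W$ by

$$
A_0=\theta\Pi+q\mathbf 1\mathbf 1^{\top}+W .
$$

The *block* $(a,c)$ of an $n$ by $k$ matrix consists of the positions $(i,c)$ with $i\in S_a$. We measure blocks with the norm

$$
\|Y\|_\diamond=\max_{a,c}\Big(\frac1s\sum_{i\in S_a}|y_{ic}|^{14}\Big)^{1/14}.
$$

For $X$ feasible in (1), define

$$
\operatorname{err}(X)=\tfrac12\min_P\|X-ZP\|_1,\qquad \operatorname{gap}(X)=\max_{X'}AX\cdot(X'-X),
$$

where $P$ ranges over the permutation matrices and $X'$ over the feasible set. Also let

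$$
\mathscr T(X)=\{Y:\ Y\mathbf 1=0,\ Y^{\top}\mathbf 1=0,\ \operatorname{supp}Y\subset\operatorname{supp}X\}.
$$

We call $X$ *face-concave* if $Y\cdot AY\le0$ for all $Y\in\mathscr T(X)$. Every local maximizer is face-concave and has zero gap. Our main result is the following.

**Theorem 2.1.** *There is an absolute constant $\varepsilon\in(0,1/32]$ with the following property. Suppose that $D=-tI$, where $t>0$, and that*

(A1) $\|W\|_2\le\varepsilon t$ *and* $t\le\varepsilon\theta$,

(A2) $\|WZ\|_\diamond\le\varepsilon t/\sqrt k$.

*Then every feasible, face-concave $X$ with $\operatorname{gap}(X)\le\varepsilon ts$ satisfies $\operatorname{err}(X)\le st/(4\theta)$. Suppose, in addition, that*

(A3) $(A_0Z)_{ia}-(A_0Z)_{ib}\ge2t$ *whenever* $i\in S_a$ *and* $b\ne a$.

*Then every such $X$ satisfies $\operatorname{err}(X)\le2\operatorname{gap}(X)/t$. Moreover, the local maximizers of (1) are exactly the $k!$ matrices $ZP$, all of them are global maximizers, and $S_1,\dots,S_k$ is the unique optimal partition.*

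In the rest of this section, $C$ denotes absolute constants that may change from line to line and do not depend on $\varepsilon$. We take $\varepsilon$ sufficiently small, assume (A1), and fix a feasible, face-concave $X$. For $Y\in\mathscr T(X)$ we have $Y\cdot AY\ge\theta\|Z^{\top}Y\|^2/s-2t\|Y\|^2$. Hence

$$
\|Z^{\top}Y\|^2\le2\varepsilon s\|Y\|^2\quad\text{for all } Y\in\mathscr T(X). \tag{4}
$$

Let $M=Z^{\top}X/s$, a doubly stochastic matrix, and let $\Delta=X-ZM$. A block $(a,c)$ is *dominant* if $m_{ac}>4/5$. No two dominant blocks share a cluster or a column. Define

$$
\rho=\sum_{(a,c)\text{ dominant}}(1-m_{ac}),\qquad Q=\rho+\|\Delta\|^2/s,\qquad K=1+Q .
$$

A cluster or column is *mixed* if it contains no dominant block. There are equally many mixed clusters and mixed columns. A block is *heavy* if its cluster and column are mixed and at least $9s/10$ of its entries are positive. The positive entries of $X$ outside the dominant blocks fall into three classes:

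- An entry is *heavy* if it lies in a heavy block.
- An entry is *light* if it is not heavy, its cluster and column are mixed, and its row has total at least $1/2$ in the mixed columns.
- All remaining entries are *stray*.

The stray entries in non-mixed clusters sum to $s\rho$, as do those in non-mixed columns. Any other stray entry lies in a row with less mass in mixed columns than in non-mixed columns. Hence all the stray entries sum to at most $3s\rho$.

Let $L$ be the matrix that agrees with $X$ at the light entries and vanishes elsewhere, and let $\ell_i$ be its $i$-th row sum. Suppose that the entries $y$ of a block have fewer than $9s/10$ nonzeros. By the Cauchy–Schwarz inequality, their projection $\bar y$ on the constants satisfies $\|\bar y\|^2\le\frac9{10}\|y\|^2$. Thus $\|y\|^2\le10\|y-\bar y\|^2$, and

$$
\|L\|^2\le10\|\Delta\|^2\le10sQ. \tag{5}
$$

A vertex is *active* if its row has a light entry, and *anchored* if its row has a heavy entry. An active vertex that is not anchored has $\ell_i\ge1/2$.

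Let $H$ be the bipartite graph whose nodes are the mixed clusters and columns and whose edges are the heavy blocks. Our first lemma applies the path matrices of [11] to whole clusters.

**Lemma 2.2.** *Let $E$ be a $k$ by $k$ matrix supported on the edges of $H$, with $E\mathbf 1=0$. There is a matrix $Y$ supported on the heavy entries such that $Y\mathbf 1=0$, $Z^{\top}Y=E$, and $\sqrt s\,\|Y\|\le2\|E\|$. Moreover, $H$ is a forest.*

*Proof.* Consider a cluster $a$ of degree $d\ge2$ in $H$; the other rows of $E$ vanish. For neighbors $c,c'$ of $a$, let $U_{cc'}$ be the set of $i\in S_a$ with $x_{ic}>0$ and $x_{ic'}>0$. Then $|U_{cc'}|\ge4s/5$. For $i\in S_a$, set

$$
y_{ic}=\frac1d\sum_{c':\,i\in U_{cc'}}\frac{E_{ac}-E_{ac'}}{|U_{cc'}|}.
$$

The row sums vanish by antisymmetry, and block $(a,c)$ sums to $E_{ac}$. By the Cauchy–Schwarz inequality,

$$
\sum_{i\in S_a}\sum_cy_{ic}^2\le\frac5{4sd}\sum_{c,c'}(E_{ac}-E_{ac'})^2=\frac5{2s}\sum_cE_{ac}^2 .
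$$

This proves the first assertion. If $H$ had a cycle, we could let $E$ be alternately $+1$ and $-1$ along it. Then $Y\in\mathscr T(X)$, and (4) would give $\|E\|^2\le8\varepsilon\|E\|^2$, which is impossible. □

By a *tree* we mean a component of $H$ with at least one edge. The nodes outside the trees are *isolated*. A *potential* assigns a number $u_i$ to each vertex in a mixed cluster, a number $v_c$ to each mixed column, and a number $w_a$ to each cluster in a tree. Its *current* is the $n$ by $k$ matrix

$$
J_{ic}=\begin{cases}u_i-v_c&\text{if }(i,c)\text{ is light},\\ u_i-w_a&\text{if }(i,c)\text{ is heavy and } i\in S_a,\\ 0&\text{otherwise.}\end{cases}
$$

**Lemma 2.3.** *For each function $h$ on the tree nodes there is a potential, depending linearly on $h$, that differs from $h$ by a constant on each tree and satisfies*

$$
\|J\|^2\le C\varepsilon s\sum_{(a,c)\in H}(h_a-h_c)^2 .
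$$

*Proof.* Call the constants *shifts*. Minimize $\|J\|^2$ over the shifts, the $u_i$, and the values at the isolated columns. The least-norm solution of this least squares problem is linear in $h$.

Let $\sigma_a$ be the sum of $J$ over the heavy entries of cluster $a$, and let $\sigma_c$ be its sum over the light entries of column $c$. The normal equations say that $J\mathbf 1=0$, that $\sigma_c=0$ at each isolated column, and that $\sigma$ sums to zero over each tree. By the last property, successively eliminating leaves yields a matrix $\Phi$, supported on the edges of $H$, with row sums $\sigma_a$ and column sums $-\sigma_c$.

Let $J_H$ be the part of $J$ on the heavy entries. Apply Lemma 2.2 to $E=\Phi-Z^{\top}J_H$, and add $J$ to the resulting matrix. The sum $Y$ lies in $\mathscr T(X)$, and $Z^{\top}Y$ agrees with $\Phi$ on the edges of $H$. Since $\|E\|\le\|\Phi\|+\sqrt s\|J\|$, (4) gives

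$$
\|\Phi\|\le\sqrt{2\varepsilon s}\,\|Y\|\le\sqrt{2\varepsilon}\,\big(3\sqrt s\|J\|+2\|\Phi\|\big).
$$

Thus $\|\Phi\|\le C\sqrt{\varepsilon s}\,\|J\|$. The normal equations also give

$$
\|J\|^2=-\sum_a\sigma_ah_a-\sum_c\sigma_ch_c=\sum_{(a,c)\in H}\Phi_{ac}(h_c-h_a).
$$

The Cauchy–Schwarz inequality completes the proof. □

A column in a tree is *wide* if it has at least $s$ light entries. Let $N$ be the number of nodes that are leaves or wide columns. We bound $N$ by showing that these nodes force $L$ to have large singular values.

**Lemma 2.4.** $N\le CQ$.

*Proof.* Call a node *special* if it is a leaf or a wide column of degree two, and let $N_0$ be the number of special nodes. A forest has no more nodes of degree at least three than it has leaves, so $N\le2N_0$. Consider the functions $h$ supported on the special nodes. These nodes have degree at most two, so the potential of Lemma 2.3 satisfies

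$$
\|J\|^2\le C\varepsilon s\|h\|^2. \tag{6}
$$

In this proof, $u$ is the vector of potentials of the active vertices, and $v_c=0$ for non-mixed columns.

A node is *exceptional* if its stray entries sum to more than $s/20$. There are at most $120\rho$ exceptional nodes. Choose $s$ light entries in each special wide column. Let $B$ have one row for each such column and one column for each active vertex, with entries $s^{-1/2}$ at the chosen positions and zeros elsewhere. Since $\|B\|^2\le N_0$, at most $N_0/4$ singular values of $B$ exceed $2$.

We impose the following linear conditions on $h$:

- All shifts vanish.
- The potential vanishes at each exceptional node where it is defined.
- The vector $u$ is orthogonal to the right singular vectors of $B$ with singular values above $2$. Hence $\|Bu\|\le2\|u\|$.

Each tree has at least two leaves, so there are at most $N_0/2$ shifts. These conditions therefore define a space $\mathscr H$ with

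$$
\dim\mathscr H\ge N_0/4-120\rho. \tag{7}
$$

Take $h\in\mathscr H$ and put $\Gamma=\|Lv\|^2+\|J\|^2$. Since $\ell_iu_i=(Lv)_i+\sum_cL_{ic}J_{ic}$, we have

$$
\sum_i\ell_i^2u_i^2\le2\Gamma. \tag{8}
$$

We now bound $w$, $u$, and $v$ in turn.

If $w_a\ne0$, then $a$ is a nonexceptional leaf. Let $(a,c)$ be its heavy block, and let $U=\{i\in S_a:x_{ic}>0\}$. The rows in $U$ have total mass at least $9s/10$. At most $4s/5$ of this is heavy, and at most $s/20$ is stray. Hence $\sum_U\ell_i\ge s/20$, and so $\sum_U\ell_i^2\ge s/400$. Since $w_a=u_i-J_{ic}$ on $U$, it follows from (8) that $s\|w\|^2\le C\Gamma$.

An anchored vertex $i\in S_a$ has $u_i=w_a+J_{ic}$ for some $c$. Every other active vertex has $\ell_i\ge1/2$. Using (8) again, we obtain $\|u\|^2\le C\Gamma$.

If $v_c\ne0$, then $c$ is nonexceptional, and it is isolated, a leaf, or a special wide column. In the first two cases its light entries sum to at least $s/10$, so

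$$
sv_c^2\le10\sum_iL_{ic}(u_i-J_{ic})^2 .
$$

In the third case, averaging over the chosen entries gives $sv_c^2\le2(Bu)_c^2+2\sum_iJ_{ic}^2$. Summing over $c$ yields $s\|v\|^2\le C\Gamma$.

The shifts vanish, so $\|h\|^2\le\|v\|^2+\|w\|^2$. Combining the preceding bounds with (6), for small $\varepsilon$ we get

$$
s\|h\|^2+s\|v\|^2\le C\|Lv\|^2\quad\text{for all } h\in\mathscr H .
$$

Thus $h\mapsto v$ is injective on $\mathscr H$, and at least $\dim\mathscr H$ singular values of $L$ are at least $\sqrt{s/C}$. By (5), $\dim\mathscr H\le C\|L\|^2/s\le CQ$. The lemma now follows from (7). □

Let $\Lambda$ be the set of light entries in the tree columns that are not wide. Then $|\Lambda|\le n$. These entries might select the largest elements of a noise matrix from among all $nk$ positions. The next lemma rules this out by showing that $\Lambda$ is concentrated in few blocks.

**Lemma 2.5.** *Every $n$ by $k$ matrix $G$ satisfies $\sum_{(i,c)\in\Lambda}g_{ic}^2\le CnK\|G\|_\diamond^2$.*

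*Proof.* Root each tree at a leaf, and apply Lemma 2.3 with $h$ equal to the distance from the root. The forest has at most $2k$ edges, so $\|J\|^2\le n$ for small $\varepsilon$. A tree has no more nodes at a given depth than it has leaves. Therefore a half-open unit interval contains the potentials of at most $N\le CK$ tree nodes.

We claim that for each $r\ge1$,

$$
\text{all but } CK^2n/r \text{ elements of } \Lambda \text{ lie in a union of at most } CKr^3k \text{ blocks.} \tag{9}
$$

Put $\mu_i=\max_c|J_{ic}|$. The active vertices are of three kinds.

First, suppose that $\mu_i>r$. Each light entry in row $i$ has $|v_c-u_i|\le\mu_i$. So the row contains at most $CK\mu_i\le CK\mu_i^2/r$ elements of $\Lambda$. All such rows together contain at most $CKn/r$ elements.

Second, suppose that $\mu_i\le r$ and that $i\in S_a$ is anchored. Each light entry in row $i$ has $|v_c-w_a|\le2r$. The elements of $\Lambda$ in such rows therefore lie in at most $CKr$ blocks per cluster.

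Third, suppose that $\mu_i\le r$ and that $i$ is not anchored. For integers $j$, let $I_j=[jr,(j+1)r)$. Let $k_j$ be the number of mixed columns with potential in $I_{j-1}\cup I_j\cup I_{j+1}$, so that $\sum_jk_j\le3k$. If $u_i\in I_j$, then all light entries of row $i$ lie in these $k_j$ columns. Since $\ell_i\ge1/2$, the row contributes at least $1/(4k_j)$ to $\|L\|^2$.

By (5), at most $40Kn/r^2$ rows of the third kind have $k_j\le k/r^2$. Each contains at most $CKr$ elements of $\Lambda$. On the other hand, at most $3r^2$ indices $j$ have $k_j>k/r^2$. These indices account for at most $CKr^3$ tree columns, and hence for at most $CKr^3k$ blocks. This proves (9).

Apply (9) with $r=2^lK^2$ for $l=0,1,2,\dots$. Let $\Lambda_l$ consist of the elements first covered at stage $l$. These sets partition $\Lambda$. We have $|\Lambda_l|\le C2^{-l}n$, where for $l=0$ we use $|\Lambda|\le n$. Also, $\Lambda_l$ lies in at most $C8^lK^7k$ blocks. By Hölder's inequality,

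$$
\sum_{\Lambda_l}g_{ic}^2\le(C2^{-l}n)^{6/7}(C8^lK^7n)^{1/7}\|G\|_\diamond^2\le C2^{-3l/7}nK\|G\|_\diamond^2 .
$$

Summing over $l$ completes the proof. □

*Proof of Theorem 2.1.* We first establish the noise estimate

$$
|WX\cdot\Delta|\le C\varepsilon tsK. \tag{10}
$$

Let $F$ be the $k$ by $k$ matrix equal to $1$ at the dominant blocks, to $m_{ac}$ at the heavy blocks, and to zero elsewhere. Write

$$
R=X-ZF=R_1+R_2+L,
$$

where $R_1$ is supported on the dominant and heavy blocks and $R_2$ consists of the stray entries. There are at most $2k$ dominant and heavy blocks. We have $\|R_1\|^2\le sQ$ and $\|R_2\|^2\le\|R_2\|_1\le3s\rho$. Together with (5), this gives $\|R\|^2\le CsK$.

Since $\Delta=(I-\Pi)R$,

$$
WX\cdot\Delta=WR\cdot\Delta+G\cdot R,\qquad G=(I-\Pi)WZF .
$$

By (A1), $|WR\cdot\Delta|\le C\varepsilon tsK$. The columns of $F$ are nonnegative with sums at most one. Hence (A2) gives $\|G\|_\diamond\le2\varepsilon t/\sqrt k$, and (A1) shows that each column of $G$ has norm at most $\varepsilon t\sqrt s$. Also, $G$ vanishes in the isolated columns. It follows that

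$$
\begin{aligned}
|G\cdot R_1|&\le\sqrt{2n}\,\|G\|_\diamond\|R_1\|,\\
|G\cdot R_2|&\le(nk)^{1/4}\|G\|_\diamond(3s\rho)^{3/4},\\
|G\cdot L|&\le\big(\varepsilon t\sqrt{sN}+C\sqrt{nK}\,\|G\|_\diamond\big)\|L\| .
\end{aligned}
$$

The second line uses Hölder's inequality with exponents $4$ and $4/3$. The two terms in the third line come from the wide columns and from Lemma 2.5. By (5) and Lemma 2.4, each right side is at most $C\varepsilon tsK$. This proves (10).

Next we construct a feasible point to compare with $X$. Raise each dominant entry of $M$ to $1$, and set the other entries in its row and column to zero. The mixed part of $M$ is square, with row and column sums at most one. Increase its entries until it is doubly stochastic, and call the resulting $k$ by $k$ matrix $M'$.

The entries that were removed are smaller than $1/5$ and sum to at most $2\rho$. The mass added to the mixed part is at most $\rho$. Consequently,

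$$
\|M'-M\|_1\le4\rho,\qquad M\cdot(M'-M)\ge\tfrac45\rho-\tfrac25\rho=\tfrac25\rho .
$$

The matrix $ZM'$ is feasible, and

$$
AX\cdot(ZM'-X)=(\theta-t)s\,M\cdot(M'-M)+t\|\Delta\|^2+Z^{\top}WX\cdot(M'-M)-WX\cdot\Delta .
$$

The columns of $X$ and $Z$ have norm at most $\sqrt s$. So the entries of $Z^{\top}WX$ are at most $\varepsilon ts$ in absolute value. Using (10), we obtain

$$
\operatorname{gap}(X)\ge\tfrac25(\theta-t)s\rho+t\|\Delta\|^2-C\varepsilon ts\big(1+\rho+\|\Delta\|^2/s\big).
$$

If $\operatorname{gap}(X)\le\varepsilon ts$ and $\varepsilon$ is small, this implies

$$
\theta\rho/t+\|\Delta\|^2/s\le C\varepsilon. \tag{11}
$$

In particular, $Q\le C\varepsilon$. Lemma 2.4 then gives $N<1$. Thus $H$ has no leaves, and hence no edges.

Suppose that there are $k'\ge1$ mixed clusters. All their positive entries are light or stray, so $\|L\|_1\ge s(k'-3\rho)\ge sk'/2$. The matrix $L$ has at most $s(k')^2$ nonzero entries, so $\|L\|^2\ge s/4$. This contradicts (5) and (11). Therefore every cluster has a dominant block. After permuting the columns, we may assume that the dominant blocks are $(a,a)$, $1\le a\le k$. By (11),

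$$
\operatorname{err}(X)\le s\rho\le st/(4\theta).
$$

Now assume (A3), and put $Y=X-Z$. For $i\in S_a$ and $b\ne a$ we have $(AZ)_{ia}-(AZ)_{ib}\ge t$. Hence $-AZ\cdot Y\ge ts\rho$. By (A1),

$$
Y\cdot AY\le\theta s\|M-I\|^2\le2\theta s\rho^2\le ts\rho/2 .
$$

It follows that

$$
\operatorname{gap}(X)\ge-AZ\cdot Y-Y\cdot AY\ge t\operatorname{err}(X)/2 .
$$

A local maximizer has zero gap, so it equals $ZP$ for some $P$. The maximum in (1) is attained, and $f$ is invariant under column permutations. Hence all the matrices $ZP$ are global maximizers, and no other partition is optimal. □

## 3. Random graphs and an ascent algorithm

We now let $A_0$ be the adjacency matrix of the planted partition model with hidden sets $S_1,\dots,S_k$ and $0\le q<p\le1$. The parameters $k$, $p$, and $q$ may depend on $n$.

**Corollary 3.1.** *For each $\delta>0$ there are positive constants $C_\delta$, $\alpha$, and $\beta$ such that if (3) holds, then the interval*

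$$
\alpha\sqrt{np}\le t\le\beta s(p-q) \tag{12}
$$

*is nonempty, and with probability $1-O(n^{-1/2}+n^{-\delta/2})$, conditions (A1)–(A3) hold with $\theta=s(p-q)$ for every $t$ in it. On this event, the local maximizers of (1) with $D=-tI$ are exactly the $k!$ matrices of the planted partition.*

*Proof.* Put $\gamma=s(\sqrt p-\sqrt q)^2$, and take $C_\delta\ge1$. Then $sp\ge\gamma\ge\max\{\log n,k\}$. In particular, $s\ge k$, $s\ge\sqrt n$, and $sp\ge1$. Also, $W=A_0-\mathbb EA_0-pI$.

By [12, Thm. 5.2], if the edges are independent with probabilities at most $p$, and $np\ge\log n$, then $\|A_0-\mathbb EA_0\|_2\le C\sqrt{np}$ with probability at least $1-1/n$. This gives (A1) when $\alpha$ is large and $\beta\le\varepsilon$.

For (A2) we use Rosenthal's inequality [17]. For independent centered variables $\xi_j$ and $m\ge2$, it states that

$$
\mathbb E\Big|\sum\xi_j\Big|^m\le C(m)\Big(\sum\mathbb E|\xi_j|^m+\big(\textstyle\sum\mathbb E\xi_j^2\big)^{m/2}\Big).
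$$

Write $A_0-\mathbb EA_0=T+T^{\top}$, with $T$ strictly upper triangular. For fixed $a$ and $b$, the variables $|(TZ)_{ib}|^{14}/(sp)^7$, $i\in S_a$, are independent. By the case $m=84$, their sixth moments are bounded by an absolute constant. By the case $m=6$ and Markov's inequality, their average exceeds its mean by more than $1$ with probability at most $Cs^{-3}$.

The same argument applies to $T^{\top}$, and there are $2k^2\le2s^2$ events in all. Hence $\|WZ\|_\diamond\le C\sqrt{sp}=C\sqrt{np/k}$ with probability $1-O(1/s)$. This gives (A2) when $\alpha$ is large.

For (A3) we use the usual Chernoff estimate (compare [1]). Choose $\kappa\in(0,1)$ with $(1-\sqrt\kappa)^2(1+\delta)=1+\delta/2$. Put $q'=q+\kappa(p-q)$ and $e^\lambda=\sqrt{p/q'}$. The left side $\xi$ of (A3) is the difference of independent binomial variables with parameters $(s-1,p)$ and $(s,q)$. Since $\lambda\le e^\lambda-1$,

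$$
\Pr(\xi\le\kappa\theta)\le\exp\big(\lambda\kappa\theta-(s-1)p(1-e^{-\lambda})+sq(e^\lambda-1)\big)\le\exp\big(1-s(\sqrt p-\sqrt{q'})^2\big).
$$

Squaring both sides verifies that $\sqrt{q'}\le\sqrt q+\sqrt\kappa(\sqrt p-\sqrt q)$. So the probability is at most $e(nk)^{-1-\delta/2}$. A union bound over $i$ and $b$ gives (A3) with $\beta=\min\{\varepsilon,\kappa/2\}$.

Finally, $\theta^2\ge sp\gamma\ge C_\delta np$. Thus (12) is nonempty when $C_\delta\ge(\alpha/\beta)^2$. □

Theorem 2.1 tolerates a positive gap, so it also yields an algorithm. We alternate gradient projection with moves to the boundary of the current face. These moves are modeled on [11, Algorithm 3] and on pipage rounding [4].

**Algorithm 1** (Ascent from any feasible $X$)

1. If $X$ is face-concave, go to step 3.
2. Choose $Y\in\mathscr T(X)$ with $Y\cdot AY>0$, signed so that $AX\cdot Y\ge0$. Replace $X$ by $X+\tau Y$, where $\tau$ is largest subject to $X+\tau Y\ge0$. Go to step 1.
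3. If $\operatorname{gap}(X)\le\varepsilon t$, assign each vertex to the column containing the largest entry of its row, and stop.
4. Replace $X$ by the projection of $X+AX/(2t)$ on the feasible set. Go to step 1.

**end Algorithm 1**

Steps 1 and 2 require a symmetric matrix factorization, step 3 a transportation problem, and step 4 a convex quadratic program.

**Corollary 3.2.** *If $D=-tI$ and (A1)–(A3) hold, then Algorithm 1 returns the optimal partition from every feasible starting point. Step 4 is executed at most $8n^2\theta/(\varepsilon^2t)$ times, and step 2 at most $nk$ times before each visit to step 3. In the setting of Corollary 3.1, $\theta/t=O(\sqrt n)$.*

*Proof.* Step 2 increases $f$ and shrinks the support of $X$, which gives the bound $nk$. By (A1), each feasible $X'$ satisfies

$$
f(X')-f(X)\ge2AX\cdot(X'-X)-2t\|X'-X\|^2 .
$$

Step 4 maximizes the right side. Let $X^*$ attain the gap, and consider $X'=X+\frac{\varepsilon}{4n}(X^*-X)$. Since $\|X^*-X\|^2\le2n$, this comparison shows that step 4 increases $f$ by at least $\varepsilon^2t/(4n)$. The values of $f$ on the feasible set differ by at most $(\theta+2t)n\le2\theta n$, which bounds the number of these steps.

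At termination, Theorem 2.1 gives $\operatorname{err}(X)\le2\varepsilon<1/2$. Hence every vertex is assigned correctly. The last assertion follows from (12). □

As an illustration of the role of the diagonal, let $s$ be a multiple of four. Take $k$ disjoint copies of the complete graph on $s$ vertices, and delete from each copy the edges of $s/4$ disjoint 4-cycles. With $\theta=s-3$ and $q=0$, we have $WZ=0$ and $\|W\|_2\le3$. Theorem 2.1 applies with $t=3/\varepsilon$, for every $k$, once $s$ exceeds an absolute constant. The only local maximizers then correspond to the partition into components.

Now let $D$ be any diagonal satisfying (2). From each deleted cycle in copy $a$, place one pair of opposite vertices in set $a$ and the other pair in set $a+1$ (mod $k$). This gives $2^{n/4}$ feasible 0/1 matrices $X$. Each vertex has $s/2-1$ neighbors in its own set and at most $s/2-2$ in any other set. Hence every other feasible 0/1 matrix $X'$ satisfies

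$$
AX\cdot(X'-X)\le-\sum_{i\text{ moved}}(1+d_{ii})<0,
$$

because at least two vertices move and $d_{ii}+d_{jj}\ge0$ for $i\ne j$. The feasible set is the convex hull of its 0/1 points, so all these matrices are strict local maximizers. Each cuts $n(s-4)/4$ of the $n(s-3)/2$ edges, although the optimal cut is empty.

The assumption of equal sizes cannot simply be dropped. Take two disjoint cliques of sizes $2r$ and $3r$, prescribe the set sizes $2r$ and $3r$, and let $D=-tI$ with $0\le t\le2r-1$. Let $X$ have rows $(0,1)$ on the small clique and $(2/3,1/3)$ on the large one. A feasible change that moves mass $y\ge0$ of the small clique into the first set changes $f$ by at most

$$
-2y\big(3r-\tfrac43(t+1)\big)+4y^2 .
$$

Thus $X$ is a local maximizer. Its value is smaller than that of the partition into cliques by $4r^2-\frac43r(t+1)>0$.
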